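\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{A Short Proof of the One-Shot Bounds for Soft Guessing Allowing Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a source on a finite alphabet, Saito bounded the minimal cost of soft guessing under log-loss, with error probability at most $\epsilon$, above and below in terms of the smooth R\'enyi entropy. We prove both bounds directly from the definition of this entropy, for every distortion level $D\geq 0$, moment order $\rho>0$, and $\epsilon\in[0,1)$. The lower bound is one application of H\"older's inequality. The upper bound follows from Arikan's ranking argument and a one-line comparison of Neyman--Pearson type. The proof needs no chain rule, no explicit formula for the smooth R\'enyi entropy, and no optimal guessing strategy.
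\end{abstract}

\section{Introduction}
Guessing became a subject of information theory with the work of Massey \cite{Massey}, who related the mean number of guesses to the Shannon entropy. Arikan \cite{Arikan} then bounded the $\rho$-th moment of this number by means of the R\'enyi entropy of order $1/(1+\rho)$. Two later variants concern us here. Kuzuoka \cite{Kuzuoka} let the guesser give up at random, which leads to the smooth R\'enyi entropy of Renner and Wolf \cite{Renner}. Wu and Joudeh \cite{Wu} let each guess be a probability distribution, accepted when its log-loss is at most $D$.

Saito \cite[Theorem 1]{Saito} combined the two variants and obtained one-shot upper and lower bounds for finite alphabets. The converse in \cite{Saito} first bounds the cost by the smooth R\'enyi entropy of the index of the successful guess. It then returns to the source through the chain rule and the monotonicity property of \cite{Renner}, together with an estimate of a conditional entropy. The achievability part rests on Koga's explicit formula for the smooth R\'enyi entropy \cite{Koga}, which is obtained by majorization and Schur concavity. The closest later work is that of Saito and Joudeh \cite{SaitoJoudeh}. They determine an optimal strategy, bound its cost by the smooth R\'enyi entropy of a list index, and derive bounds in terms of the source itself \cite[Proposition 1, Theorem 1, and Proposition 2]{SaitoJoudeh}. Their treatment also relies on the chain rule and on Koga's formula.

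In this paper, we prove Saito's theorem in its full generality without any of these tools. Two changes make them unnecessary.
\begin{itemize}
\item In the converse, we apply H\"older's inequality to a sum over source symbols instead of guess indices. The entropy of the source then appears at once, and no chain rule is needed to reach it.
\item In the achievability part, we sort the symbols by an \emph{unspecified} minimizer $Q$ in the definition of the smooth R\'enyi entropy. A sign comparison shows that stopping at a threshold costs no more than the guessing moment under $Q$, so we never have to find $Q$.
\end{itemize}

The individual ingredients are known, and our contribution is this way of combining them. The H\"older step and the ranking estimate are due to Arikan \cite{Arikan}; Sason and Verd\'u \cite[Theorem 1]{Sason} state the former for functions that need not be one-to-one. The correspondence between log-loss and lists comes from \cite{Shkel}, \cite{Wu}. The stopping rule with a single randomized step, and the link between success probabilities and smoothing, come from \cite{Kuzuoka}. The sign comparison is the usual proof of the Neyman--Pearson lemma \cite{Neyman}, and the estimate of the ceiling function is as in \cite{Bunte}. All the steps that we need are proved below.

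Section \ref{Pre} fixes the notation. Section \ref{Main} describes the problem and states the theorem, and Section \ref{Proof} contains the whole proof. Section \ref{Asymptotic} records the consequence for memoryless sources, and Section \ref{Conclusion} concludes.

\section{Preliminaries}\label{Pre}
\subsection{Basic Notations}
The source $X$ takes values in $\mathcal{X}=\{1,\ldots,M\}$, and $P_X(x)>0$ for all $x$. No ordering of these probabilities is assumed. Sums over $x$ run over $\mathcal{X}$. Both $\log$ and $\exp$ are to base $2$. Given $D\geq0$ and $\rho>0$, we put
\begin{align}
L:=\lfloor\exp(D)\rfloor\geq 1,\qquad \alpha:=\frac{1}{1+\rho},\qquad\text{so that }\ \alpha\rho=1-\alpha.
\end{align}

\subsection{Smooth R\'enyi Entropy}
For $\epsilon\in[0,1)$, let $\mathcal{B}^\epsilon(P_X)$ consist of all functions $Q$ on $\mathcal{X}$ with $0\leq Q\leq P_X$ and $\sum_xQ(x)\geq1-\epsilon$. The $\epsilon$-smooth R\'enyi entropy of order $\alpha$ \cite{Renner} is
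\begin{align}
H^\epsilon_\alpha(X):=\frac{1}{1-\alpha}\log\min_{Q\in\mathcal{B}^\epsilon(P_X)}S(Q),\qquad S(Q):=\sum_xQ(x)^\alpha.
\end{align}
The minimum exists because $S$ is continuous and $\mathcal{B}^\epsilon(P_X)$ is compact. As $\rho/(1-\alpha)=1+\rho$, the definition can be written as
\begin{align}
\exp\{\rho H^\epsilon_\alpha(X)\}=\min_{Q\in\mathcal{B}^\epsilon(P_X)}S(Q)^{1+\rho}.\label{Def}
\end{align}

\section{Soft Guessing Allowing Errors}\label{Main}
\subsection{Problem Setup}
We use the model of \cite{Saito}. A strategy consists of distributions $\hat P_1,\ldots,\hat P_N$ on $\mathcal{X}$ and numbers $\pi_1,\ldots,\pi_N\in[0,1]$. On reaching step $j$, the guesser gives up with probability $\pi_j$, which counts as an error. Otherwise the guesser submits $\hat P_j$, and succeeds if the log-loss
\begin{align}
d(X,\hat P_j):=\log\frac{1}{\hat P_j(X)}
\end{align}
is at most $D$. Success at step $j$ costs $j^\rho$.

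\begin{Definition}
A strategy is $D$-admissible if every $x\in\mathcal{X}$ satisfies $d(x,\hat P_j)\leq D$ for some $j$. The least such $j$ is denoted by $G(x)$.
\end{Definition}

For a $D$-admissible strategy, the probability that $X=x$ and the guesser succeeds is
\begin{align}
R(x):=\lambda_{G(x)}P_X(x),\qquad\text{where }\ \lambda_j:=\prod_{i=1}^j(1-\pi_i).\label{R}
\end{align}

\begin{Definition}
The error probability and the expected cost of a $D$-admissible strategy are
\begin{align}
P_e:=1-\sum_xR(x),\qquad \overline C:=\sum_xR(x)G(x)^\rho.\label{Cost}
\end{align}
The infimum of $\overline C$ over all $D$-admissible strategies with $P_e\leq\epsilon$ is denoted by $C^\star_X(D,\rho,\epsilon)$.
\end{Definition}

Grouping the terms of \eqref{Cost} by the value of $G(x)$ gives the expressions used in \cite{Saito}. That paper also assumes $N\leq M$. Our converse holds for every $N$ and our construction has $N\leq M$, so the proof is valid with or without this convention.

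\subsection{One-Shot Upper and Lower Bounds}
\begin{Theorem}\label{Thm}
Let $X$ take $M$ values, and let $D\geq0$, $\rho>0$, and $\epsilon\in[0,1)$. Then
\begin{align}
C^\star_X(D,\rho,\epsilon)&\geq(1+\log M)^{-\rho}\exp\left\{\rho H^\epsilon_{\frac1{1+\rho}}(X)-\rho\log\lfloor\exp(D)\rfloor\right\},\label{Converse}\\
C^\star_X(D,\rho,\epsilon)&\leq1-\epsilon+2^\rho\exp\left\{\rho H^\epsilon_{\frac1{1+\rho}}(X)-\rho\log\lfloor\exp(D)\rfloor\right\}.\label{Achievability}
\end{align}
\end{Theorem}

\begin{IEEEproof}
See Section \ref{ProofConverse} for \eqref{Converse} and Section \ref{ProofAchievability} for \eqref{Achievability}.
\end{IEEEproof}

\begin{Remark}
Theorem \ref{Thm} contains \cite[Theorem 1]{Saito}. The upper bounds are identical. The lower bound in \cite{Saito} has $(1+\rho)\log\lfloor\exp(D)\rfloor$ in place of $\rho\log\lfloor\exp(D)\rfloor$, so it is smaller than \eqref{Converse} by the factor $L\geq1$. We claim no novelty for the better coefficient. It appears in \cite{Wu} for $\epsilon=0$; for bounds of this type with errors, see \cite[Proposition 2]{SaitoJoudeh}.
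\end{Remark}

\section{Proof of Theorem \ref{Thm}}\label{Proof}
\subsection{Proof of \eqref{Converse}}\label{ProofConverse}
Take a $D$-admissible strategy with $P_e\leq\epsilon$. By \eqref{R} and \eqref{Cost}, we have $R\in\mathcal{B}^\epsilon(P_X)$.

If $G(x)=j$, then $\hat P_j(x)\geq\exp(-D)$, which can hold for at most $L$ symbols $x$. Thus $G$ takes at most $M$ distinct positive integer values, each at most $L$ times, and
\begin{align}
\sum_x\frac1{G(x)}\leq L\sum_{j=1}^M\frac1j\leq L(1+\log M).
\end{align}
Since $\alpha\rho=1-\alpha$, H\"older's inequality gives
\begin{align}
S(R)=\sum_x\bigl[R(x)G(x)^\rho\bigr]^\alpha\left[\frac1{G(x)}\right]^{1-\alpha}\leq\overline C^{\,\alpha}\bigl[L(1+\log M)\bigr]^{1-\alpha}.
\end{align}
Raising this to the power $1+\rho$ and using \eqref{Def}, we get
\begin{align}
\exp\{\rho H^\epsilon_\alpha(X)\}\leq S(R)^{1+\rho}\leq\overline C\,\bigl[L(1+\log M)\bigr]^\rho,
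\end{align}
which proves \eqref{Converse}.

\subsection{Proof of \eqref{Achievability}}\label{ProofAchievability}
Let $Q$ attain the minimum in \eqref{Def}. Then $\sum_xQ(x)=1-\epsilon$, since otherwise we could scale $Q$ down. Relabel the symbols so that $Q(1)\geq\cdots\geq Q(M)$.

For $j=1,\ldots,\lceil M/L\rceil$, let $\hat P_j$ be uniform on $\{x\in\mathcal{X}:\lceil x/L\rceil=j\}$. Its log-loss is at most $\log L\leq D$ on this set and infinite elsewhere. The strategy is therefore $D$-admissible, with $G(x)=\lceil x/L\rceil$.

Let $K$ be the least integer with $\mathbb{P}[G(X)\leq K]\geq1-\epsilon$. Set $\pi_j=0$ for $j<K$ and $\pi_j=1$ for $j>K$, and choose $\pi_K\in[0,1]$ so that
\begin{align}
\sum_xR(x)=\mathbb{P}[G(X)<K]+(1-\pi_K)\,\mathbb{P}[G(X)=K]=1-\epsilon.
\end{align}
This is possible by the choice of $K$, and it gives $P_e=\epsilon$.

If $G(x)<K$, then $R(x)=P_X(x)\geq Q(x)$. If $G(x)>K$, then $R(x)=0\leq Q(x)$. Since $R$ and $Q$ have the same total mass,
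\begin{align}
\overline C-\sum_xQ(x)G(x)^\rho=\sum_x\bigl[R(x)-Q(x)\bigr]\bigl[G(x)^\rho-K^\rho\bigr]\leq0.\label{Sign}
\end{align}

It remains to bound the moment under $Q$. The ordering gives $xQ(x)^\alpha\leq S(Q)$, so
\begin{align}
\sum_xQ(x)x^\rho=\sum_xQ(x)^\alpha\bigl[xQ(x)^\alpha\bigr]^\rho\leq S(Q)^{1+\rho}=\exp\{\rho H^\epsilon_\alpha(X)\}.\label{Rank}
\end{align}
Also, $G(x)=1$ for $x\leq L$, and $G(x)\leq2x/L$ for $x>L$. Hence \eqref{Sign} and \eqref{Rank} yield
\begin{align}
\overline C\leq\sum_xQ(x)\left[1+\left(\frac{2x}{L}\right)^\rho\right]\leq1-\epsilon+\left(\frac2L\right)^\rho\exp\{\rho H^\epsilon_\alpha(X)\},
\end{align}
which proves \eqref{Achievability}. \hfill\IEEEQED

\begin{Remark}
If $0\leq D<1$, then $L=1$ and $G(x)=x$. In this case \eqref{Sign} and \eqref{Rank} already give $C^\star_X(D,\rho,\epsilon)\leq\exp\{\rho H^\epsilon_\alpha(X)\}$. This is Kuzuoka's sharper bound \cite[Theorem 4]{Kuzuoka} for the problem without side information.
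\end{Remark}

\section{Asymptotic Analysis}\label{Asymptotic}
The asymptotic statement of \cite{Saito} follows from Theorem \ref{Thm} by the same substitution as in that paper. We include it for completeness; the expansion quoted here plays no part in the proof of Theorem \ref{Thm}.

Let $X^n$ consist of $n$ independent copies of $X$, and divide the log-loss on $\mathcal{X}^n$ by $n$. Let $H(X)$ and $V(X)$ be the mean and the variance of $\log(1/P_X(X))$, and let $\Phi$ be the standard Gaussian distribution function. For a finite alphabet, $\alpha,\epsilon\in(0,1)$, and $V(X)>0$, Sakai and Tan \cite[Theorem 1]{Sakai} showed that, as $n\to\infty$,
\begin{align}
H^\epsilon_\alpha(X^n)=nH(X)-\sqrt{nV(X)}\,\Phi^{-1}(\epsilon)-\frac{\log n}{2(1-\alpha)}+O(1).\label{Expansion}
\end{align}

\begin{Corollary}
Let $X$ take $M$ values with $V(X)>0$. Fix $D\geq0$, $\rho>0$, and $\epsilon\in(0,1)$, and put
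\begin{align}
E_n:=\rho nH(X)-\rho\sqrt{nV(X)}\,\Phi^{-1}(\epsilon)-\frac{1+\rho}{2}\log n-\rho\log\lfloor\exp(nD)\rfloor.
\end{align}
Then, as $n\to\infty$,
\begin{align}
\frac{\exp\{E_n+O(1)\}}{(1+n\log M)^\rho}\leq C^\star_{X^n}(D,\rho,\epsilon)\leq1-\epsilon+2^\rho\exp\{E_n+O(1)\}.
\end{align}
\end{Corollary}

\begin{IEEEproof}
Apply Theorem \ref{Thm} with alphabet size $M^n$ and distortion level $nD$, and insert \eqref{Expansion}.
\end{IEEEproof}

Since $\lfloor\exp(nD)\rfloor\geq1$, this implies \cite[Theorem 2]{Saito}.

\section{Concluding Remark}\label{Conclusion}
We have derived the one-shot bounds of \cite{Saito} from the definition of the smooth R\'enyi entropy alone. The proof expresses a correspondence between strategies and the set $\mathcal{B}^\epsilon(P_X)$. Every admissible strategy with error probability at most $\epsilon$ produces an element $R$ of this set. Conversely, by \eqref{Sign}, an element $Q$ of mass $1-\epsilon$ produces a strategy whose cost is at most the guessing moment under $Q$. Arikan's two estimates, applied to $R$ and to $Q$, then give the two bounds.

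\end{document}
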